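\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}{Conjecture}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\fro}[1]{\Vert #1\Vert_F}
\newcommand{\op}[1]{\Vert #1\Vert_2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Robust Principal Component Analysis with Noisy Features:\\
Exact Recovery and Computational Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of robust principal component analysis with features assumes that the
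features span the singular subspaces of the low-rank matrix. We drop this assumption
and determine how weak the features may be. A non-convex algorithm, which uses the
features as instruments and not as constraints, converges globally and linearly to
the exact decomposition. For random $n\times n$ matrices of rank $r\le cn$, features
with canonical correlation $\varepsilon$ allow it to correct an adversarial fraction
of order $\varepsilon^2/\log(e/\varepsilon)$ of every row and column. If the noise in
the features is independent of the corruption, $O(r(1+\theta^{-2}))$ features with
signal-to-noise ratio $\theta$ per direction suffice for a constant fraction, even
when they are nearly orthogonal to the true subspace. Under the planted sparse vector
conjecture, and for ranks well above $\sqrt n$, the first bound is optimal up to the
logarithm and the second up to a constant factor among polynomial-time algorithms.
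\end{abstract}

\section{Introduction}
Robust principal component analysis (RPCA) \cite{candes11,chandra11} recovers a
matrix of rank $r$ after some of its entries have been overwritten. When an adversary
chooses a fraction $\alpha$ of every row and column, the standard guarantees need
$\alpha=O(1/r)$ \cite{hsu11,netrapalli14}. Xue, Deng, Panagakis and Zafeiriou
\cite{xue17} asked how much a non-convex method can gain from \emph{features}, such as
user profiles or related training images. Their experiments show large gains. Their
theorems, however, tolerate only $\alpha=O(r^{-3/2})$, which is possible without any
features. They also require the features to be \emph{feasible}, that is, to span the
singular subspaces exactly. Features that are measured or learnt, as in both of their
image experiments, cannot be expected to do so.

Two questions therefore remain. Can features make a problem tractable that is
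intractable without them? If so, how accurate and how numerous must they be? We answer
both for the low-rank ensemble simulated in \cite{xue17}, through recovery theorems
that hold well beyond it.

The main idea is to change the role of the features. Forcing the estimate into the
span of a noisy feature matrix $Y$ creates a bias that never disappears. We instead
multiply the data by $Y$. This preserves the column space of the low-rank part
whenever $Y$ is correlated with its row space, and it shrinks every sparse matrix.
Instrumental variables act in the same way in errors-in-variables regression
\cite{durbin54}. Our contributions are the following.
\begin{itemize}
\item We prove exact recovery from one-sided, infeasible features under a
deterministic condition that involves neither the rank nor the condition number
(Theorem~\ref{thm1}). For random matrices, any constant correlation yields a constant
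$\alpha$ at rank proportional to $n$.
\item When the feature noise is independent of the corruption, we show that the
correlation may vanish. The number of features needed is $O(r(1+\theta^{-2}))$, with
no dependence on $n$, the condition number or the target accuracy
(Theorem~\ref{thm2}).
\item We give matching lower bounds by reduction from the planted sparse vector
problem (Theorems~\ref{thm3} and~\ref{thm4}). The reduction simulates features
that depend on the hidden decomposition without knowing it.
\end{itemize}
The recovery guarantees are unconditional. The lower bounds rest on
Conjecture~\ref{conj}.

\section{Notations}
We write $\fro{A}$, $\op{A}$ and $\sigma_i(A)$ for the Frobenius norm, the spectral
norm and the $i$th largest singular value. The pseudo-inverse is $A^\dagger$, and
$H_+$ is the positive part of a symmetric matrix $H$. The operator $\Pi_\Omega$ keeps
the entries in $\Omega$ and sets the others to zero. The orthogonal projector onto a
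subspace $\W$ is $P_\W$, and $P^\perp=I-P$ for any projector $P$. The letters $c,C$
denote positive absolute constants that may change between occurrences. A
\emph{Gaussian matrix} has independent $\mathcal N(0,1)$ entries.

Let $k=\lfloor\alpha n\rfloor\ge1$. A matrix, or a set of positions, is
\emph{$k$-sparse} if it has at most $k$ non-zero entries in each row and each column.
For a matrix $A$ with $n$ rows, let $A_T$ consist of the rows indexed by $T$, and put
\begin{equation}
\delta(A)=\max_{|T|\le 2k}\op{A_T}.
\end{equation}
Note that $AA^T\preceq BB^T$ implies $\delta(A)\le\delta(B)$.

\section{Related Work}
Without features, principal component pursuit tolerates $\alpha=O(1/(\mu r))$ for
$\mu$-incoherent matrices \cite{hsu11}, and AltProj \cite{netrapalli14} matches this.
Fast RPCA \cite{yi16} loses a factor $\sqrt r$ in exchange for speed. Constant
fractions at high rank are known when the support is random \cite{candes11}. Subspace
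tracking \cite{norst18} allows a constant fraction in each row but keeps
$O(1/(\mu r))$ in each column.

With $d$ feasible features, PCPF \cite{chiang16} and dictionary pursuit \cite{liu17}
are analysed for random supports, while IRPCA-IHT \cite{niranjan17} tolerates an
adversarial fraction $O(1/d)$. If feasible features span a random subspace of
dimension at most $n/2$, decoding each column by linear programming already corrects a
constant fraction \cite{candes05}. That argument needs each clean column to lie in the
known subspace.

Imperfect side information has been studied less. Chiang, Dhillon and Hsieh
\cite{chiang18} bound the sample complexity of learning with noisy features. A convex
model for a noisy copy of the low-rank matrix is proposed in \cite{xue17b}, and partial
subspace knowledge is used under random supports in \cite{zhan15}. For inductive matrix
completion, Yang and Ma \cite{yang26} obtain an error proportional to the
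misspecification of the features. We know of no earlier result in which infeasible
features give a rank-independent adversarial fraction in both rows and columns.

The quantity $\delta$ is the subset smoothness constant of Bhatia, Jain and Kar
\cite{bhatia15}, whose robust regression method also alternates fitting and hard
thresholding. It is called a sparse singular value in \cite{dhpt24}, where the
difficulty of certifying it is studied. We never need to certify it. Our hardness
assumption comes from Mao and Wein \cite{mao21}. Its connection with robust sparse PCA
appears in \cite{dorsi20}, and Chen \cite{chen15} derived a different barrier for RPCA
from planted clique.

\section{Problem Setup}
We observe $M=L^*+S^*\in\R^{n\times n}$, where $S^*$ is $k$-sparse and otherwise
arbitrary, and $L^*=U^*\Sigma^*V^{*T}$ is a compact SVD of rank $r\ge1$. Let
$P=U^*U^{*T}$ and $Q=V^*V^{*T}$. The bound $k$ is known, as in \cite{xue17}, but the
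rank is not. We also observe features $Y\in\R^{n\times d}$ for one side only. There are
two cases.
\begin{itemize}
\item[(i)] \emph{Correlated features.} We know a number $\omega>0$ with
$\sigma_r(V^{*T}Y)\ge\omega$. The corruption may depend on $Y$.
\item[(ii)] \emph{Independent noisy features.} The matrices $L^*$, $S^*$ and $\Theta$
are fixed, with $Q\preceq\Theta\preceq\chi I$. The columns of $Y$ are independent
samples from $\mathcal N(0,I+\theta\Theta)$. We know $\theta>0$ and $\chi\ge1$, but not
$\Theta$.
\end{itemize}
Feasible orthonormal features satisfy (i) with $\omega=1$. In (ii), $\Theta$ may for
example be the projector onto a feasible feature space, of which we only see $d$ random
elements buried in white noise.

In place of incoherence we assume that $\delta(U^*)$ is a small constant. Incoherence
gives $\delta(U^*)^2\le2\alpha\mu r$, whereas a random subspace has
$\delta(U^*)^2=O(\alpha\log(e/\alpha)+r/n)$.

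\section{Algorithm}
The method alternates a sparse estimator $\T$ with a regression step $\F$. All ties are
broken by a fixed rule.

\subsection{Hard-thresholding}
Scan the positions of $A$ in order of decreasing $|A_{ij}|$. Accept a position unless
its row or its column already holds $k$ accepted positions. If $\Omega$ is the accepted
set, let $\T(A)=\Pi_\Omega(A)$. The result is always $k$-sparse.

\subsection{Bounded regression}
We fit a matrix $Z$ by $AW$ while keeping $\op{W}$ bounded, so that small errors in $A$
are not amplified. The following closed form does this (Lemma~\ref{lem:fit}):
\begin{equation}\label{eq:fit}
\begin{gathered}
\bar Z=P_{\col(A)}Z,\qquad H=(\bar Z\bar Z^T-2AA^T)_+,\\
\F(Z,A)=2AA^T(2AA^T+H)^\dagger\bar Z.
\end{gathered}
\end{equation}
In case (i) we regress the current cleaned matrix $Z$ on $ZY/\omega$.

\subsection{Testing directions}
In case (ii) the features may be too weak for that step. They can still tell which
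singular directions of $Z$ come from $L^*$, because
$\hat\Theta=(YY^T/d-I)/\theta$ is accurate on a subspace of dimension $O(r)$. Let
$\mathcal D_\lambda$ replace each singular value $\sigma$ by $\max(\sigma-\lambda,0)$.
We select candidate directions by firm shrinkage \cite{gao97},
\begin{equation}
\mathcal R_\lambda=2\mathcal D_\lambda-\mathcal D_{2\lambda}.
\end{equation}
This removes singular values up to $\lambda$, keeps those from $2\lambda$ upwards, and
increases none. The candidates of all rounds are collected in one growing subspace
$\W$, and $\hat\Theta$ is consulted only there. We prove that $\dim\W$ stays
proportional to $r$ for ever. This is why the same features can be reused in every
round. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[t]
\caption{RPCA with noisy features}\label{alg}
\begin{algorithmic}[1]
\Require $M$, $Y$, $k$; also $\omega$ in case (i), or $\theta,\chi$ in case (ii).
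\State $S_0=\T(M)$
\State In case (ii): $\zeta_0=\fro{M-S_0}/4$, \ $\eta=1/(500\chi)$, \ $\W=\{0\}$
\For{$t=0,1,2,\dots$}
 \State $Z=M-S_t$
 \If{case (i)}
  \State $L_t=\F(Z,ZY/\omega)$
 \Else
  \State $\zeta_t=2^{-t}\zeta_0$, \
   $s=\min\{s\ge1:\sum_{i>s}\sigma_i(Z)^2\le4\zeta_t^2\}$
  \State $\lambda_t=\sigma_s(Z)/2$, \ $\hat L=\mathcal R_{\lambda_t}(Z)$
  \State $\hat Q_t=$ projector onto the row space of $\hat L$
  \State add to $\W$ the left singular vectors of $P_\W^\perp\hat Q_t$ with singular
   value $>\eta$ \label{line:add}
  \State $L_t=\F(\hat L,\,2\hat LP_\W\hat\Theta P_\W)$
 \EndIf
 \State $S_{t+1}=\T(M-L_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}
We state the guarantees here and prove them in the appendix.

\subsection{Convergence}
The first theorem is deterministic. It also allows dense noise $N$, and recovery is
exact when $N=0$.

\begin{theorem}\label{thm1}
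In case (i), let $M=L^*+S^*+N$. If $\delta(U^*)\le1/20$ and $\delta(Y)\le\omega/20$,
then for all $t\ge0$,
\begin{equation}
\fro{L_t-L^*}\le2^{-t}\fro{L^*}+23\big(\fro{N}+\fro{NY}/\omega\big).
\end{equation}
\end{theorem}

For the feasible $\mu_2$-incoherent features of \cite{xue17}, the hypotheses hold
when $\alpha\le1/(800\mu_2d)$. This is the order obtained in \cite{niranjan17}. The
point of Theorem~\ref{thm1} is that $\omega$ is compared with the gain of $Y$ on sparse
vectors, and not with $\op{Y}$. Most of $Y$ may be unrelated to $L^*$.

\begin{theorem}\label{thm2}
In case (ii), suppose that $\delta(U^*)$ and $\delta(\Theta^{1/2})$ are at most
$1/(500\chi)$, and that
\begin{equation}
d\ge C\chi^4\,r\,(1+\theta^{-2}).
\end{equation}
Then, with probability at least $1-2\exp\big(-cd/(\chi^2(1+\theta^{-2}))\big)$,
\begin{equation}
\fro{L_t-L^*}\le12\chi\,2^{-t}\fro{L^*}\qquad\text{for all }t\ge0.
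\end{equation}
\end{theorem}

For example, take $\Theta=Q$, $\theta=1$ and $d\asymp r=o(n)$. The cosines of the
principal angles between $\col(Y)$ and $\col(V^*)$ are then $O(\sqrt{r/n})$, the same
order as for pure noise. The features give no useful estimate of the subspace, and yet
recovery is exact.

\subsection{Complexity}
In case (i) with $d\le n$, the map $\F$ can be evaluated in an orthonormal basis of
$\col(A)$, and $\T$ needs one sort. Relative accuracy $\epsilon$ therefore costs
$O(n^2(d+\log n)\log(1/\epsilon))$ operations. In case (ii), a direct implementation
costs $O(n^2d+n^3\log(\chi/\epsilon))$. Throughout, we count real arithmetic operations
and treat the SVD and Gaussian sampling as primitives with their usual costs.

\section{Results on random matrices}
We now take the ensemble simulated in \cite{xue17}: $L^*=JK^T$, where $J$ and $K$ are
independent $n\times r$ Gaussian matrices. We consider two models for the features.
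\begin{itemize}
\item[(A)] The pairs of rows $(K_{j\cdot},Y_{j\cdot})$ are independent and identically
distributed. They satisfy $\E\exp(Y_{j\cdot}h)\le\exp(\op{h}^2)$ for all $h\in\R^d$,
and $\sigma_r(\E K_{j\cdot}^TY_{j\cdot})\ge\varepsilon$, where $0<\varepsilon\le1$. The
$k$-sparse matrix $S^*$ may depend on everything.
\item[(B)] $Y=\sqrt{\theta/n}\,KG_1+G_2$, where $G_1,G_2$ are Gaussian matrices,
independent of each other and of $(J,K,S^*)$. The $k$-sparse matrix $S^*$ may depend on
$J$ and $K$.
\end{itemize}
Model (A) allows non-linear dependence on the latent factors. For whitened features,
$\varepsilon$ is a lower bound on the canonical correlations.

\subsection{Recovery}
\begin{theorem}\label{thm3}
With suitable parameters, Algorithm~\ref{alg} satisfies
$\fro{L_t-L^*}\le C2^{-t}\fro{L^*}$ for all $t$ in the following situations.
\begin{itemize}
\item[(A)] If $\alpha\log(e/\alpha)+d/n\le c\varepsilon^2$, this holds with probability
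at least $1-Ce^{-c\varepsilon^2n}$.
\item[(B)] If $\alpha\le c$, $r\le cn$ and $d\ge Cr(1+\theta^{-2})$, this holds with
probability at least $1-Ce^{-cn}-2e^{-cd/(1+\theta^{-2})}$.
\end{itemize}
\end{theorem}

\subsection{Phase transition}
Any converse has to be computational, because $L^*$ is identifiable without features.
Indeed, let $M-L'$ be $k$-sparse, let $Q'$ project onto the row space of $L'$, and
suppose $\delta(U^*),\delta(Q')\le1/2$. Then $\Delta=L'-L^*$ is $2k$-sparse and
$P^\perp\Delta Q'^\perp=0$. By Lemma~\ref{lem:spread},
$\fro{\Delta}^2\le\fro{P\Delta}^2+\fro{\Delta Q'}^2\le\fro{\Delta}^2/2$, so $L'=L^*$.

The \emph{planted sparse vector problem} asks us to distinguish two laws on
$A\in\R^{2n\times p}$. Under the null law, $A$ is Gaussian. Under the planted law, a
hidden unit vector $v\in\R^p$ is drawn uniformly. Given $v$, the rows of $A$ are
independent and standard Gaussian on $v^\perp$. Independently of this, each entry of
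$Av$ is $\mathcal N(0,1/\rho)$ with probability $\rho$, and zero otherwise.

\begin{conjecture}\label{conj}
Fix $\tau>0$. If $p\le n$, $\rho\le1/2$ and $\rho p\ge n^{1/2+\tau}$, then no
polynomial-time algorithm distinguishes the two laws with error probability $o(1)$.
\end{conjecture}

This is the testing form of the conjecture of Mao and Wein \cite[Problem~1.6]{mao21},
who prove that low-degree polynomials fail in this regime. Such a failure is evidence
only; see \cite{jia26} for a problem where it misleads.

\begin{theorem}\label{thm4}
Assume Conjecture~\ref{conj} and fix $\tau>0$. Let $\alpha\le c$, $r\le cn$ and
$\alpha r\ge n^{1/2+\tau}$. In each of the following cases, no polynomial-time algorithm
returns $L$ with $\fro{L-L^*}\le n/20$ with probability $1-o(1)$ uniformly over the
model:
\begin{itemize}
\item[(A)] $d=r+1$ and $\alpha\ge2\varepsilon^2$;
\item[(B)] $0\le d\le cr(1+\theta^{-2})$ and $d\le n^{O(1)}$.
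\end{itemize}
This remains true if features of the same kind are also supplied for $J$.
\end{theorem}

Thus, for a small constant $\alpha$ and $n^{1/2+\tau}\le r\le cn$, the conjecture
implies that the number of features needed for efficient recovery in model (B) is
\[
d\asymp r\,(1+\theta^{-2}),
\]
for every $\theta\ge n^{-O(1)}$. In model (A), within the range of both theorems, the
tolerable corruption is $\varepsilon^2$ up to a factor $O(\log(e/\varepsilon))$.

\section{Conclusion}
Features do not have to be feasible, or close to feasible, to be useful in RPCA. Weak
correlation is enough to remove the rank from the corruption bound. Under the planted
sparse vector conjecture, we have also determined how weak it can be. This work is
theoretical, and the constants have not been optimized. It leaves open the logarithmic
gap in model (A) and the extension of Theorem~\ref{thm2} to non-Gaussian feature noise.

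\appendix
\section{Proofs}
We use several times the following bound \cite[Theorem~II.13]{davidson01}. For $a\ge b$,
the singular values of an $a\times b$ Gaussian matrix satisfy
\begin{equation}\label{eq:ds}
\max_{i\le b}|\sigma_i-\sqrt a|\le\sqrt b+y
\quad\text{with probability at least }1-2e^{-y^2/2}.
\end{equation}

\subsection{Proof of Theorem 1}
The first three lemmas serve both cases.

\begin{lemma}\label{lem:spread}
If $E$ is $2k$-sparse, then $\fro{EA}$ and $\fro{A^TE}$ are at most $\delta(A)\fro{E}$.
If $\Omega$ is $2k$-sparse, then $\fro{\Pi_\Omega(PD)}\le\delta(U^*)\fro{D}$ for every
$D$.
\end{lemma}
\begin{proof}
A vector $x$ supported on $T$ has $\op{A^Tx}\le\op{A_T}\op{x}$. Apply this to each row,
or each column, of $E$. For the last claim, restrict each column $U^*U^{*T}D_{\cdot j}$
to the at most $2k$ positions that $\Omega$ selects in it.
\end{proof}

\begin{lemma}\label{lem:thr}
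For every matrix $D$,
\[
\fro{\T(S^*+D)-S^*}\le\tfrac52\big(\delta(U^*)\fro{D}+\fro{P^\perp D}\big).
\]
\end{lemma}
\begin{proof}
Let $A=S^*+D$, let $\Omega$ be the accepted set, and let $\Omega^*$ be the support of
$S^*$. Then
\[
\T(A)-S^*=\Pi_{\Omega\cup\Omega^*}(D)-\Pi_{\Omega^*\setminus\Omega}(A).
\]
Every position of $\Omega^*\setminus\Omega$ was rejected by a full row or a full
column. A full row has $k$ positions in $\Omega$ and at most $k$ in $\Omega^*$. It
therefore has at least as many in $\Omega\setminus\Omega^*$ as in
$\Omega^*\setminus\Omega$. Each of its accepted entries is at least as large in
magnitude as each entry it rejects, and $A=D$ outside $\Omega^*$. The same holds for
columns, so
$\fro{\Pi_{\Omega^*\setminus\Omega}(A)}^2\le2\fro{\Pi_{\Omega\setminus\Omega^*}(D)}^2$.
The error is thus at most $(1+\sqrt2)\fro{\Pi_{\Omega\cup\Omega^*}(D)}$. Write
$D=PD+P^\perp D$ and apply Lemma~\ref{lem:spread}.
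\end{proof}

\begin{lemma}\label{lem:fit}
We have $\F(Z,A)=AW$ for some $W$ with $\op{W}\le\sqrt2$. Moreover, for every $W_0$
with $\op{W_0}\le1$,
\[
\fro{Z-\F(Z,A)}\le\sqrt2\,\fro{Z-AW_0}.
\]
\end{lemma}
\begin{proof}
We use the factorization argument of Douglas \cite{douglas66}. With the notation of
\eqref{eq:fit}, let $B=[\sqrt2A,\ H^{1/2}]$. Then
$BB^T=2AA^T+H\succeq\bar Z\bar Z^T$, so $\bar Z=BB^\dagger\bar Z$ and
$\op{B^\dagger\bar Z}\le1$. Split $B^\dagger\bar Z=B^T(BB^T)^\dagger\bar Z$ into its two
blocks of rows, $W_1$ and $W_2$. Then $\F(Z,A)=\sqrt2AW_1$, which proves the first
claim. Also $\fro{\bar Z-\F(Z,A)}^2=\fro{H^{1/2}W_2}^2\le\tr H$.

Put $R=Z-AW_0$ and $\bar R=P_{\col(A)}R$. From $\bar Z=AW_0+\bar R$ we get
$\bar Z\bar Z^T-2AA^T\preceq2\bar R\bar R^T$. Taking the trace over the positive
eigenspace of the left side gives $\tr H\le2\fro{\bar R}^2$. Finally, the columns of
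$Z-\bar Z=R-\bar R$ are orthogonal to $\col(A)$, and so
$\fro{Z-\F(Z,A)}^2\le\fro{R-\bar R}^2+2\fro{\bar R}^2\le2\fro{R}^2$.
\end{proof}

We now prove the theorem. Rescale $Y$ so that $\omega=1$, and let
$\nu=\fro{N}+\fro{NY}$. In round $t$, the matrix $E=S^*-S_t$ is $2k$-sparse and
$Z=L^*+E+N$. Put $e_t=\fro{E}$. Lemma~\ref{lem:spread} gives $\fro{EY}\le e_t/20$.

The matrix $W_0=(V^{*T}Y)^\dagger V^{*T}$ satisfies $\op{W_0}\le1$ and $L^*YW_0=L^*$.
Hence $\fro{Z-ZYW_0}\le1.05e_t+\nu$. Let $D=M-L_t-S^*=Z-L_t-E$. By
Lemma~\ref{lem:fit},
\begin{equation}\label{eq:D}
\fro{D}\le\sqrt2(1.05e_t+\nu)+e_t\le2.5e_t+1.5\nu.
\end{equation}
The same lemma gives $L_t=ZYW$ with $\op{W}\le\sqrt2$. Since $P^\perp L^*=0$,
\[
\fro{P^\perp D}=\fro{P^\perp N-P^\perp(E+N)YW}\le\sqrt2\,(e_t/20+\nu).
\]
Inserting both bounds in Lemma~\ref{lem:thr} yields $e_{t+1}\le e_t/2+4\nu$.
Lemma~\ref{lem:thr} with $D=L^*+N$ yields $e_0\le\fro{L^*}/8+3\nu$. Therefore
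$e_t\le2^{-t}\fro{L^*}/8+8\nu$. The theorem follows from \eqref{eq:D} and
$\fro{L_t-L^*}\le\fro{D}+\nu$. \qed

\subsection{Proof of Theorem 2}
Let $E_t=S^*-S_t$ and $m=\lceil686r/\eta^2\rceil$. Since $Q\preceq\Theta$, all of
$\delta(U^*)$, $\delta(V^*)$ and $\delta(\Theta^{1/2})$ are at most $\eta$.
Lemma~\ref{lem:thr} with $D=L^*$ gives $\fro{E_0}\le\fro{L^*}/200$. Consequently
\begin{equation}\label{eq:init}
\fro{E_0}\le\zeta_0\le0.26\fro{L^*}.
\end{equation}
We shall show that $\fro{E_t}\le\zeta_t$ for all $t$. Within a single round we omit the
index $t$, so that $Z=L^*+E$.

\begin{lemma}\label{lem:shrink}
If $\fro{E}\le\zeta$, then $\fro{\hat L-L^*}\le3\zeta$ and
$\fro{P^\perp\hat L\Theta}\le8\chi\eta\zeta$.
\end{lemma}
\begin{proof}
The top $s$ singular values of $Z$ are unchanged, so $\fro{Z-\hat L}\le2\zeta$. This
gives the first bound.

Let $E^\circ=P^\perp EQ^\perp$. By Lemma~\ref{lem:spread},
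$\fro{E-E^\circ}\le\fro{PE}+\fro{EQ}\le2\eta\zeta$. The matrices $L^*$ and $E^\circ$
have orthogonal column spaces and orthogonal row spaces, so
$P^\perp\mathcal R_\lambda(L^*+E^\circ)=\mathcal R_\lambda(E^\circ)$. As the proximal
map of a multiple of the nuclear norm, $\mathcal D_\lambda$ is $1$-Lipschitz in the
Frobenius norm. Hence $\mathcal R_\lambda$ is $3$-Lipschitz, and
\[
\fro{P^\perp\hat L-\mathcal R_\lambda(E^\circ)}\le6\eta\zeta.
\]
Moreover, $\mathcal R_\lambda(E^\circ)$ equals $E^\circ$ multiplied on the left by a
contraction. Thus
\[
\fro{\mathcal R_\lambda(E^\circ)\Theta}\le\fro{EQ^\perp\Theta}
\le\sqrt\chi\,\fro{E\Theta^{1/2}}+\chi\fro{EQ}\le2\chi\eta\zeta.
\]
The last two displays and $\op{\Theta}\le\chi$ give the second bound.
\end{proof}

The next lemma charges the spurious directions of every round to singular values of
$L^*$, and shows that each singular value receives a bounded total charge.

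\begin{lemma}\label{lem:dim}
If $\fro{E_u}\le\zeta_u$ for all $u\le t$, then $\dim\W\le m$ at the end of round $t$.
\end{lemma}
\begin{proof}
Consider one such round. Let $\tau_i=(\sum_{l\ge i}\sigma_l(L^*)^2)^{1/2}$, and define
$\hat\tau_i$ in the same way from $Z$. These are distances to the set of matrices of
rank less than $i$, so $|\tau_i-\hat\tau_i|\le\zeta$. Write
$\sigma=\sigma_s(Z)=2\lambda$. The choice of $s$ gives
$\hat\tau_{s+1}\le2\zeta<\hat\tau_s$, where for $s=1$ the strict inequality follows from
\eqref{eq:init}. In particular, $\sigma>0$.

Let $j\le r$ be the largest index with $\tau_j>\zeta/2$. Since $\tau_s>\zeta$, we have
$j\ge s$. Since $\hat\tau_{j+1}\le3\zeta/2$, we also have
$(j-s+1)\sigma^2\ge\hat\tau_s^2-\hat\tau_{j+1}^2\ge\zeta^2$. Together these give
$j-s+1\ge\max(\sigma,\zeta)^2/\sigma^2$. For $s\le i\le j$,
\[
\zeta/2<\tau_i\le\hat\tau_s+\zeta\le\sigma+3\zeta\le4\max(\sigma,\zeta).
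\]
It follows that
\[
\sum_{i:\,\tau_i>\zeta/2}\frac{\zeta^2}{\tau_i^2}
\ge\frac{(j-s+1)\zeta^2}{16\max(\sigma,\zeta)^2}
\ge\frac{\zeta^2}{16\sigma^2}=\frac{\zeta^2}{64\lambda^2}.
\]
Now sum over the rounds. For fixed $i\le r$, the terms $\zeta_u^2/\tau_i^2$ with
$\zeta_u<2\tau_i$ form a geometric series with sum at most $16/3$. Therefore
\begin{equation}\label{eq:charge}
\sum_{u\le t}\zeta_u^2/\lambda_u^2\le342r.
\end{equation}

The range of $\hat Q$ is spanned by the right singular vectors of $Z$ with singular
value above $\lambda$. Hence
$\lambda\fro{\hat QQ^\perp}\le\fro{ZQ^\perp}=\fro{EQ^\perp}\le\zeta$. By
\eqref{eq:charge}, the positive semidefinite matrix
\[
B=2Q+2\sum_{u\le t}Q^\perp\hat Q_uQ^\perp
\]
has trace at most $686r$. A vector $w$ added in round $u$ satisfies
\[
\eta^2<\op{\hat Q_uw}^2\le2\op{Qw}^2+2\op{\hat Q_uQ^\perp w}^2\le w^TBw.
\]
The added vectors are orthonormal, so $\eta^2\dim\W\le\tr B$.
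\end{proof}

The subspace $\W$ depends on $Y$. We handle this by the conditioning argument used for
adaptive matrix--vector queries; see, for example, \cite{simchowitz18}.

\begin{lemma}\label{lem:adapt}
With the probability stated in Theorem~\ref{thm2}, we have
$\op{P_\W(\hat\Theta-\Theta)P_\W}\le\chi\eta$ in every round in which $\dim\W\le m$.
\end{lemma}
\begin{proof}
Let $w_1,w_2,\dots$ be the vectors added to $\W$, in order. The algorithm uses $Y$ only
through $P_\W Y$. So both the existence and the value of $w_{i+1}$ are determined by
$Y^Tw_1,\dots,Y^Tw_i$. If fewer than $m'=\min(m,n)$ vectors are ever added, extend them
to $m'$ orthonormal vectors by a fixed rule.

Write $Y=\Lambda^{1/2}G$, where $\Lambda=I+\theta\Theta$ and $G$ is Gaussian. Apply
Gram--Schmidt to $\Lambda^{1/2}w_1,\dots,\Lambda^{1/2}w_{m'}$ to obtain
$z_1,\dots,z_{m'}$. By induction, $z_{i+1}$ is determined by $G^Tz_1,\dots,G^Tz_i$.
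Given these vectors, the restriction of $G^T$ to the orthogonal complement of
$z_1,\dots,z_i$ is still Gaussian. Hence $[G^Tz_1,\dots,G^Tz_{m'}]$ is a $d\times m'$
Gaussian matrix.

Let $\gamma=\eta/(3(1+\theta^{-1}))$. The assumption on $d$ ensures that
$d\ge4m/\gamma^2$. By \eqref{eq:ds}, with probability at least $1-2e^{-\gamma^2d/8}$,
all singular values of this matrix lie within $\gamma\sqrt d$ of $\sqrt d$. On this
event, every unit vector $x$ in the span of $w_1,\dots,w_{m'}$ satisfies
\[
|x^T(\hat\Theta-\Theta)x|
=\frac1\theta\Big|\frac{\op{G^T\Lambda^{1/2}x}^2}{d}-x^T\Lambda x\Big|
\le\frac{3\gamma(1+\theta\chi)}{\theta}\le\chi\eta.\qedhere
\]
\end{proof}

We finish by induction on the event of Lemma~\ref{lem:adapt}. The base case is
\eqref{eq:init}. Suppose that $\fro{E_u}\le\zeta_u$ for all $u\le t$, and consider round
$t$. Put $\tilde\Theta=P_\W\hat\Theta P_\W$ and $A=2\hat L\tilde\Theta$.
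Line~\ref{line:add} ensures $\op{P_\W^\perp\hat Q}\le\eta$. With Lemmas~\ref{lem:dim}
and~\ref{lem:adapt}, this gives
\begin{equation}\label{eq:acc}
\op{\hat Q\tilde\Theta-\hat Q\Theta P_\W}\le2\chi\eta,\qquad
\op{\hat Q(\tilde\Theta-\Theta)\hat Q}\le3\chi\eta,\qquad
\op{\tilde\Theta}\le2\chi.
\end{equation}

We first bound the error outside $\col(U^*)$. Since $\hat L=\hat L\hat Q$,
Lemma~\ref{lem:shrink} and \eqref{eq:acc} give
\[
\fro{P^\perp A}\le2\fro{P^\perp\hat L\Theta}+4\chi\eta\fro{P^\perp\hat L}
\le28\chi\eta\zeta.
\]
By the first part of Lemma~\ref{lem:fit},
\begin{equation}\label{eq:out}
\fro{P^\perp L_t}\le40\chi\eta\zeta.
\end{equation}

We next bound the total error. Choose an orthonormal basis $[V_1,V_2]$ of the range of
$\hat Q$ consisting of eigenvectors of $\hat QQ\hat Q$, where $V_1$ holds those with
eigenvalue at least $3/4$. Then $\hat QQ^\perp\hat Q\succeq V_2V_2^T/4$, and so
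$\fro{\hat LV_2}\le2\fro{\hat LQ^\perp}\le6\zeta$. From $\Theta\succeq Q$ and
\eqref{eq:acc} we get $V_1^T\tilde\Theta V_1\succeq I/2$. Therefore
\[
W_0=\tfrac12V_1(V_1^T\tilde\Theta V_1)^{-1}V_1^T
\]
has $\op{W_0}\le1$. (If $V_1$ is empty, take $W_0=0$.) As
$V_1^T(I-2\tilde\Theta W_0)=0$,
\[
\fro{\hat L-AW_0}=\fro{\hat LV_2V_2^T(I-2\tilde\Theta W_0)}
\le6\zeta(1+4\chi)\le30\chi\zeta.
\]
Lemmas~\ref{lem:fit} and~\ref{lem:shrink} now yield
\begin{equation}\label{eq:tot}
\fro{L_t-L^*}\le46\chi\zeta.
\end{equation}

Apply Lemma~\ref{lem:thr} with $D=L^*-L_t$. By \eqref{eq:out} and \eqref{eq:tot},
\[
\fro{E_{t+1}}\le\tfrac52(46+40)\chi\eta\zeta_t\le\zeta_t/2=\zeta_{t+1}.
\]
This completes the induction. The theorem follows from \eqref{eq:tot} and
\eqref{eq:init}. \qed

\subsection{Proof of Theorem 3}
\begin{lemma}\label{lem:rand}
Let $\alpha\le1/2$, and let $A\in\R^{n\times p}$ have independent rows with
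$\E\exp(A_{j\cdot}h)\le\exp(\op{h}^2)$ for all $h$. With probability at least
$1-e^{-\gamma^2n}$,
\[
\delta(A)^2\le Cn\big(\alpha\log(e/\alpha)+p/n+\gamma^2\big).
\]
\end{lemma}
\begin{proof}
For fixed unit vectors $x$ and $h$, we have $\PP(x^TA_Th>y)\le e^{-y^2/4}$. The norm
$\op{A_T}$ is at most twice the maximum of $x^TA_Th$ over two $1/4$-nets, of sizes at
most $9^{2k}$ and $9^p$. Take a union bound over these nets and over the at most
$(e/\alpha)^{2\alpha n}$ sets $T$ of size $2k$.
\end{proof}

In both models $r\le cn$; in (A) this is because $r\le d$. By \eqref{eq:ds}, the
singular values of $J$ and $K$ lie in $[\sqrt{n/2},\sqrt{2n}]$ with probability at
least $1-Ce^{-cn}$. In that event $\delta(U^*)\le\sqrt{2/n}\,\delta(J)$.

In model (A), for unit vectors $x,h$, the variables $(K_{j\cdot}x)(Y_{j\cdot}h)$ are
independent with bounded sub-exponential norm. Bernstein's inequality and a union bound
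over $9^{r+d}$ pairs of net points give
$\op{K^TY/n-\E K_{j\cdot}^TY_{j\cdot}}\le\varepsilon/2$ with probability at least
$1-Ce^{-c\varepsilon^2n}$. Hence
\[
\sigma_r(V^{*T}Y)\ge\sigma_r(K^TY)/\op{K}\ge\varepsilon\sqrt n/3=:\omega.
\]
Apply Lemma~\ref{lem:rand} to $J$ and $Y$, with $\gamma$ a small multiple of
$\varepsilon$. It gives $\delta(U^*)\le1/20$ and $\delta(Y)\le\omega/20$, so
Theorem~\ref{thm1} applies to every $S^*$.

In model (B), condition on $(J,K,S^*)$ and let $\Theta=2KK^T/n$. Then
$Q\preceq\Theta\preceq4I$, and the columns of $Y$ are independent samples from
$\mathcal N(0,I+\frac\theta2\Theta)$. Also $\delta(\Theta^{1/2})=\sqrt{2/n}\,\delta(K)$.
Lemma~\ref{lem:rand}, with $\gamma$ a small constant, verifies the hypotheses of
Theorem~\ref{thm2} with $\chi=4$ and with $\theta/2$ in place of $\theta$. \qed

\subsection{Proof of Theorem 4}
The difficulty lies in model (B). Its features carry signal along every latent
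direction except the hidden one, which the reduction does not know. We draw the
features first. We then place the planted instance in a subspace whose typical direction
looks like the missing one.

We need an identity from integral geometry. It expresses the known fact that ellipsoids
are generalized intersection bodies \cite{grinberg99}.

\begin{lemma}\label{lem:radon}
Let $B\in\R^{p\times p}$ be positive definite, and let $F$ be a uniformly random
$p\times q$ matrix with orthonormal columns, where $q<p$. Given $F$, let $v$ be a
uniform unit vector in $\col(B^{1/2}F)^\perp$. Let $x$ be a uniform unit vector in
$\R^p$. Then, for every bounded measurable $\varphi$,
\[
\E\big[\det(F^TBF)^{-1/2}\varphi(v)\big]=\E\big[(x^TBx)^{-q/2}\varphi(x)\big].
\]
\end{lemma}
\begin{proof}
It suffices to treat continuous $\varphi$. The projection of $x$ onto $q$ coordinates
has a continuous positive density near $0$. Let $\kappa$ be its value at $0$ times the
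volume of the unit ball of $\R^q$. With $x$ independent of $F$, consider
\[
\frac{1}{\kappa y^q}\,\E\big[\varphi(x)\,\mathbf 1\{\op{F^TB^{1/2}x}\le y\}\big]
\qquad\text{as }y\to0.
\]
Given $x$, the vector $F^TB^{1/2}x$ is distributed as $\op{B^{1/2}x}$ times such a
projection. The conditional limit is therefore $(x^TBx)^{-q/2}\varphi(x)$. Given $F$,
the event confines the projection of $x$ onto $\col(B^{1/2}F)$ to an ellipsoid, whose
volume is $y^q\det(F^TBF)^{-1/2}$ times that of the unit ball. The direction of the
remaining component of $x$ is uniform and independent of this projection. The
conditional limit is therefore $\det(F^TBF)^{-1/2}\E[\varphi(v)\mid F]$. Both limits are
uniform in the conditioning variable, so their expectations agree.
\end{proof}

For $0\le\beta\le1$, let $\PP_\beta$ be the following law of a pair $(\Gamma,v)$. The
unit vector $v\in\R^p$ is uniform. Given $v$, the columns of $\Gamma\in\R^{p\times d}$
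are independent samples from $\mathcal N(0,I-\beta vv^T)$.

\begin{lemma}\label{lem:hide}
Let $p\to\infty$, $q=\lfloor p/2\rfloor$ and $d\beta^2\le c_0p$, where $c_0$ is a small
absolute constant. In time polynomial in $p$ and $d$, one can sample a matrix $\Gamma$
and a subspace $\mathcal S\subset\R^p$ of dimension $p-q$ with the following property.
Let $v$ be a uniform unit vector in $\mathcal S$, and let $\mathbb Q$ be the law of
$(\Gamma,v)$. Then, for any sequence of events, $\PP_\beta(\mathcal A)\to0$ implies
$\mathbb Q(\mathcal A)\to0$.
\end{lemma}
\begin{proof}
Suppose first that $d\le q$. Draw $\Gamma_1$ from its marginal under $\PP_1$, and let
$\mathcal S$ be a uniformly random subspace of $\col(\Gamma_1)^\perp$ of dimension
$p-q$. By rotation invariance, under $\PP_1$ the hidden vector is conditionally uniform
in $\col(\Gamma_1)^\perp$. So $(\Gamma_1,v)$ has law $\PP_1$. Taking
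$\Gamma=\sqrt\beta\,\Gamma_1+\sqrt{1-\beta}\,G$ with a fresh Gaussian $G$ gives
$\mathbb Q=\PP_\beta$ exactly.

Now let $d>q$, so that $d>p/2$ and $\beta^2\le2c_0$. Define
\[
B=I+\frac{\beta}{(1-\beta)q}\big(\Gamma\Gamma^T-(1-\beta)dI\big),\qquad
\mathcal G=\big\{\op{B-I}\le\tfrac12,\ \op{\Gamma}\le3\sqrt d\big\}.
\]
Under both $\PP_0$ and $\PP_\beta$, the bound \eqref{eq:ds} gives
$\op{\Gamma}\le3\sqrt d$ and
$\op{\Gamma\Gamma^T-(1-\beta)dI}\le\beta d+C\sqrt{dp}$ with probability $1-o(1)$. Then
$\op{B-I}\le C\sqrt{c_0}$. So $\mathcal G$ has probability $1-o(1)$ under both laws.

The sampler draws a Gaussian $\Gamma$ and an independent $F$ as in
Lemma~\ref{lem:radon}. On $\mathcal G$ it returns $\mathcal S=\col(B^{1/2}F)^\perp$.
Otherwise it returns any subspace of the right dimension. Below, $\E$ refers to this
experiment.

\emph{Step 1: the determinant is concentrated.} On $\mathcal G$, let
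$\ell(\Gamma,F)=-\frac12\log\det(F^TBF)$. The function $-\frac12\log\det$ is
$\sqrt q$-Lipschitz in the Frobenius norm on the convex set of $q\times q$ matrices
$\succeq I/2$. For $\Gamma,\Gamma'\in\mathcal G$ we have
$\fro{\Gamma\Gamma^T-\Gamma'\Gamma'^T}\le6\sqrt d\,\fro{\Gamma-\Gamma'}$. For small
$c_0$, it follows that
\[
|\ell(\Gamma,F)-\ell(\Gamma',F')|\le\fro{\Gamma-\Gamma'}+3\sqrt q\,\fro{F-F'}.
\]
Extend $\ell$ to all $\Gamma$ so that this bound still holds. An $a$-Lipschitz function
$f$ satisfies $\E e^{f-\E f}\le e^{a^2/2}$ under the Gaussian measure, and
$\E e^{f-\E f}\le e^{Ca^2/p}$ under the Haar measure on $SO(p)$
\cite[Chapter~5]{meckes19}. Regard $F$ as the first $q$ columns of a Haar matrix, and
apply these bounds to $\pm\ell$ in one variable at a time. We obtain
\begin{equation}\label{eq:conc}
\E e^{\ell}\cdot\E e^{-\ell}\le C.
\end{equation}

\emph{Step 2: the reweighted law is comparable to $\PP_\beta$.} Let $u=v^TBv-1$. The
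density of $\PP_\beta$ with respect to $\PP_0$ is proportional to
$\exp(-\beta\op{\Gamma^Tv}^2/(2(1-\beta)))$. It therefore equals $e^{-qu/2}/z$ for a
normalizing constant $z$. Lemma~\ref{lem:radon}, applied for each
$\Gamma\in\mathcal G$, gives
\begin{equation}\label{eq:rew}
\E\big[e^\ell\,\mathbf 1_{\mathcal A\cap\mathcal G}\big]
=\int_{\mathcal A\cap\mathcal G}(1+u)^{-q/2}\,d\PP_0
=z\int_{\mathcal A\cap\mathcal G}h\,d\PP_\beta,
\end{equation}
where $h=\exp(\frac q2(u-\log(1+u)))$. On $\mathcal G$ we have $|u|\le1/2$, and so
$1\le h\le e^{qu^2/2}$. Taking $\mathcal A$ to be the whole space shows that
$z\le\E e^\ell/\PP_\beta(\mathcal G)$.

Under $\PP_\beta$ we have $u=\beta(\xi-d)/q$, where $\xi$ is chi-squared with $d$
degrees of freedom. Recall the tail bound
$\PP(|\xi-d|\ge y)\le2\exp(-\min\{y^2/(16d),y/4\})$ \cite[Lemma~1]{laurent00}. For small
$c_0$ it yields $\PP_\beta(|u|\ge y)\le2e^{-2qy^2}$ for $0\le y\le1/2$. Hence
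\begin{equation}\label{eq:h}
\int_{\mathcal G}h^2\,d\PP_\beta\le1+\int_0^\infty e^y\cdot2e^{-2y}\,dy=3.
\end{equation}

\emph{Step 3: conclusion.} Apply the Cauchy--Schwarz inequality twice, together with
\eqref{eq:rew} and \eqref{eq:h}:
\[
\mathbb Q(\mathcal A\cap\mathcal G)^2
\le\E e^{-\ell}\cdot\E\big[e^\ell\,\mathbf 1_{\mathcal A\cap\mathcal G}\big]
\le\frac{\E e^{-\ell}\cdot\E e^{\ell}}{\PP_\beta(\mathcal G)}
\sqrt{3\,\PP_\beta(\mathcal A)}.
\]
By \eqref{eq:conc}, this tends to zero. So does
$\mathbb Q(\mathcal G^c)=\PP_0(\mathcal G^c)$.
\end{proof}

We now give the reductions. Set $p=r+1$ and $\rho=\alpha/2$. For large $n$,
Conjecture~\ref{conj} applies, with $\tau/2$ in place of $\tau$, both in dimension $p$
and in dimension $p-q=\lceil p/2\rceil$.

\paragraph{The observation.}
Split a matrix $A\in\R^{2n\times p}$ into its upper and lower halves $A_1,A_2$, and set
$M=A_1A_2^T$. Suppose that $A$ is planted with hidden vector $v$, and let the columns of
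$O_v$ be an orthonormal basis of $v^\perp$. Then
\[
M=JK^T+ab^T,\qquad J=A_1O_v,\quad K=A_2O_v,\quad a=A_1v,\quad b=A_2v.
\]
Given $v$, these four factors are independent, and $J$ and $K$ are Gaussian. Since
$\rho n\to\infty$, with probability $1-o(1)$ both $a$ and $b$ have at most $k$ non-zero
entries and squared norm $(1+o(1))n$. In that event $S^*=ab^T$ is $k$-sparse.

\paragraph{The test.}
Run the supposed algorithm on $M$ and the features constructed below, stopping it at its
polynomial time bound. Let $L$ be its output. In each column of $M-L$, keep the $k$
entries of largest magnitude. Declare $A$ planted if one of the resulting vectors $x$
satisfies $\op{P_{\col(A_1)}x}>\op{x}/2$.

If $A$ is Gaussian, then Lemma~\ref{lem:rand} and \eqref{eq:ds} give
$\delta(P_{\col(A_1)})\le1/2$ with probability $1-o(1)$. The test then answers
correctly, whatever $L$ is.

If $A$ is planted and $\fro{L-L^*}\le n/20$, then $\fro{M-L-ab^T}\le\fro{ab^T}/10$. So,
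for some $j$ with $b_j\ne0$, column $j$ of $M-L$ is within $\op{b_ja}/10$ of $b_ja$. Its
truncation $x$ is a nearest vector with at most $k$ non-zero entries, and thus
$\op{x-b_ja}\le\op{b_ja}/5$. Since $a\in\col(A_1)$, we get
$\op{P_{\col(A_1)}x}\ge\frac45\op{b_ja}\ge\frac23\op{x}>0$. The test again answers
correctly. It remains to construct features on which the algorithm succeeds with
probability $1-o(1)$ in the planted case.

\paragraph{Features for model (A).}
Let $A$ be the given instance in dimension $p$, and set $Y=\varepsilon A_2+G$ with a
fresh Gaussian $G$. Given $v$, the pairs of rows are independent and identically
distributed, and $\E K_{j\cdot}^TY_{j\cdot}=\varepsilon O_v^T$. Given also the support
of $b$, the row $Y_{j\cdot}$ is a centred Gaussian vector with covariance at most
$(1+\varepsilon^2/\rho)I\preceq2I$. So for every $v$ this is an instance of model (A),
apart from the event of probability $o(1)$ that $ab^T$ is not $k$-sparse. The algorithm
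therefore succeeds.

\paragraph{Features for model (B).}
Let $A_0$ be the given instance in dimension $p-q$, and let
$\beta=\theta/(\theta+\frac14)$. As $\beta\le\min(1,4\theta)$, the assumption on $d$
gives $d\beta^2\le17cr\le c_0p$. Sample $(\Gamma,\mathcal S)$ by Lemma~\ref{lem:hide}.
Choose an orthogonal matrix $O$ whose first $p-q$ columns span $\mathcal S$. With fresh
Gaussian matrices $G'$ and $G$, set
\[
A=[A_0,\ G']\,O^T,\qquad
Y=\sqrt{\frac{\theta+1/4}{n}}\,A_2\Gamma+\Big(I-\frac{A_2A_2^T}{4n}\Big)_+^{1/2}G.
\]
If $A_0$ is Gaussian, then so is $A$. If $A_0$ is planted, then the hidden vector $v$ of
$A$ is uniform in $\mathcal S$, so $(\Gamma,v)$ has law $\mathbb Q$. Given
$(\Gamma,v)$, the matrix $A$ has the planted law with hidden vector $v$.

Suppose for the moment that $(\Gamma,v)$ had law $\PP_\beta$. With probability $1-o(1)$
we have $\op{A_2}^2\le\op{K}^2+\op{b}^2\le4n$. Given $v$ and such an $A$, the columns of
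$Y$ are independent centred Gaussian vectors with covariance
\[
\frac{\theta+1/4}{n}A_2(I-\beta vv^T)A_2^T+I-\frac{A_2A_2^T}{4n}
=I+\frac\theta nKK^T.
\]
Thus $(J,K,ab^T,Y)$ is within $o(1)$ in total variation of an instance of model (B). The
conditional failure probability of the algorithm, given $(\Gamma,v)$, therefore tends to
zero in $\PP_\beta$-probability. By Lemma~\ref{lem:hide}, it also tends to zero in
$\mathbb Q$-probability. So the algorithm succeeds on the actual construction.

In both models the test has error probability $o(1)$, contrary to
Conjecture~\ref{conj}. Features for $J$ are built from $A_1$ in the same way, using $d$
further columns of $\Gamma$ in model (B). \qed

\end{document}
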